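\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Well Placement and Maximal Recovery\\
for an Incompressible Dead Oil Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize the oil recovered from a reservoir surrounded by water, over all
placements of wells with a bounded total production rate. The wells may be
distributed and may move. The state equations describe incompressible two-phase
flow with capillarity and without gravity. Among homogeneous isotropic
reservoirs of given volume, the ball with symmetrized initial oil and one
central well is optimal, up to the volume of that well. For a smooth
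heterogeneous reservoir diffeomorphic to a ball and initially full of oil, with
standard degenerate constitutive laws and a horizon beyond breakthrough, we find
the first two terms of the maximal recovery as the capillary parameter $\eps$
tends to zero. The first is Welge's one-dimensional value. The second is an
explicit multiple of $\eps\log(1/\eps)$ times the squared weighted perimeter of
the reservoir.
\end{abstract}

\section{Introduction}

This paper deals with the best placement of wells in the incompressible
``dead oil'' model
\begin{equation}\label{P}
\begin{cases}
\omega\,\partial_t u-\eps\dv(K\nabla\varphi(u))
 =\dv(g(u)K\nabla p)-\nu(u)f^- &\text{in } Q_T,\\
-\dv(d(u)K\nabla p)=f^+-f^- &\text{in } Q_T,\\
u|_{\partial\Omega}=0,\quad p|_{\partial\Omega}=0,\quad u|_{t=0}=u_0,
\end{cases}
\end{equation}
where $Q_T=\Omega\times(0,T)$ and $\Omega\subset\mathbb R^n$, $n\ge2$, is a
bounded domain with $C^\infty$ boundary.

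Here $u$ is the reduced oil saturation, $p$ the global pressure, $\omega(x)$ the
porosity and $K(x)$ the permeability. The functions $g$ and $d$ are the oil
mobility and the total mobility, and $\nu=g/d$ is the fraction of oil in the
flow. The boundary conditions describe a surrounding aquifer. Water is injected
through the wells $f^+\ge0$, and the local mixture is extracted through the wells
$f^-\ge0$. The production capacity is limited. We normalize it to one by a change
of time scale, so that $\eps>0$ is inversely proportional to the physical
capacity. The oil recovered up to time $t$ and its best final value are
\begin{equation}\label{J}
R(t)=\int_0^t\!\!\int_\Omega\nu(u)\,df^-\,d\tau,\qquad
J_\eps=\sup\bigl\{R(T):\ f^-(t)(\Omega)\le1\text{ for a.e. }t\bigr\}.
\end{equation}

Sidi Ammi and Torres \cite{ST} ask where the production wells should be
installed. For a planar variant of \eqref{P}, with a term $\partial_tp$ and a
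tracking cost, they study existence and regularity of an optimal distributed
control. Necessary conditions are given in \cite{ST2}. Such results do not say
where the wells lie or how much oil they yield. We take up these two questions
for the incompressible model, whose theory is developed in \cite{GM}, with the
boundary conditions of \cite{ST} and the recovery \eqref{J} as objective.

In one dimension and without capillarity, the recovery from a reservoir of pore
volume $M$ is given by the theory of Buckley and Leverett \cite{BL}. After water
breakthrough it equals Welge's value \cite{We},
\begin{equation}\label{Welge}
J_0=(1-k)M+\nu(k)T,\qquad\text{where }\nu'(k)=M/T.
\end{equation}
The closest earlier work is the preprint \cite{UB}, which shows that the
Buckley--Leverett solution bounds the recovery in heterogeneous reservoirs. It
does not assert that the bound can be reached in a prescribed geology or under
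rate constraints. The inequality $J_\eps\le J_0$, which follows from
\eqref{first} below, is a version of that bound and is not claimed as new.

We prove two results. The first solves the placement problem in a homogeneous
isotropic ball with radially nonincreasing initial saturation, for every $\eps$
and every mobility law. One central well of volume $\alpha$, run at full rate, is
optimal up to $\alpha$ at all times. Up to the same error, it also beats every
placement in every other homogeneous isotropic reservoir with the same volume and
an equimeasurable initial saturation (Theorem~\ref{thm:ball}).

The second result concerns smooth heterogeneous and anisotropic reservoirs
diffeomorphic to a ball, and thus all smooth simply connected ones in the plane.
Suppose that $u_0\equiv1$, that the capillary diffusion degenerates at $u=1$, and
that $T$ lies beyond breakthrough, in the sense of (H2) below. Then
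\begin{equation}\label{main}
J_\eps=J_0-\frac{\varphi'(k)}{\nu''(k)}\,P^2\,\eps\log\frac1\eps
+o\Bigl(\eps\log\frac1\eps\Bigr),\qquad
P=\int_{\partial\Omega}\sqrt{\omega\,K\mathbf n\cdot\mathbf n}\;d\mathcal H^{n-1}
\end{equation}
(Theorem~\ref{thm:asy}). So the Buckley--Leverett bound is asymptotically
attained in each such reservoir. To this order the geology enters only through
the two numbers $M$ and $P$. For given $\nu$ and $\varphi$ the total mobility does
not enter at all, although it governs viscous fingering. The value \eqref{main}
is achieved by a closed line of producers (a closed hypersurface if $n\ge3$),
closely followed by a line of injectors. The pair leaves $\partial\Omega$ along
its parallels for the metric $\omega K^{-1}$ and contracts to a point.

As in \cite{ST}, we optimize over states and controls together, and we do not
claim that the wells determine the state uniquely. The wells that achieve
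\eqref{main} are moving and distributed. We do not treat a prescribed finite
number of fixed wells in a general reservoir.

The upper bounds use symmetrization in the manner of Talenti \cite{Ta}; see
\cite{Va} for degenerate parabolic equations and \cite{INRZ} for incompressible
drifts. The additional point here is to add the oil already produced to the
rearranged mass. The sum satisfies a closed inequality containing neither the
pressure nor the wells. The order $\eps\log(1/\eps)$ is familiar from viscous
rarefaction waves in one dimension \cite{Ha}. For the lower bound we prescribe
the state and read the wells off the equations. This avoids any stability
analysis, and the work lies in obtaining wells of the right sign and total rate.

Section~\ref{sec2} contains the hypotheses and some known lemmas. The central
well is treated in Section~\ref{sec3}. In Section~\ref{sec4} we state
\eqref{main} precisely and prove the upper bound. The wells that match it are
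built in Section~\ref{sec5}.

\section{Notation and Admissible Processes}\label{sec2}

Hypothesis (H1) is in force throughout. Hypothesis (H2) is used only in
Sections~\ref{sec4} and~\ref{sec5}.
\begin{description}
\item[(H1)] $\omega>0$ and the symmetric positive definite matrix $K$ are smooth
on $\bar\Omega$, and $0\le u_0\le1$. The functions $\varphi,g,d$ belong to
$C^1([0,1])\cap C^\infty(0,1)$, and $d>0$. Moreover $\varphi(0)=\nu(0)=0$,
$\nu(1)=1$, and $\varphi',\nu'>0$ on $(0,1)$.

\item[(H2)] $u_0\equiv1$ and $\varphi'(u)\le C(1-u)$. There is $k\in(0,1)$ with
$\nu'(k)=M/T$, $\nu''>0$ on $(0,k]$, and $\nu(u)>\nu(k)+\nu'(k)(u-k)$ for
$k<u\le1$.
\end{description}
For the usual S-shaped $\nu$ with $\nu'(0)=0$, such a $k$ exists exactly when $T$
exceeds the Buckley--Leverett breakthrough time.

An \emph{admissible process} is a weak solution $(u,p,f^+,f^-)$ of \eqref{P} with
\begin{gather*}
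0\le u\le1,\qquad \varphi(u),\,p\in L^2(0,T;H^1_0(\Omega)),\\
0\le f^\pm\in L^2(0,T;H^{-1}(\Omega)),\qquad f^-(t)(\Omega)\le1\ \text{ a.e.}
\end{gather*}
The supremum in \eqref{J} is over these processes. A nonnegative element of
$H^{-1}$ is a measure that does not charge sets of zero capacity, so $\nu(u)f^-$
is defined through the quasi-continuous representative of $\varphi(u)$. Square
integrable wells are allowed, and so are wells on hypersurfaces.

We write $\vol(E)=\int_E\omega\,dx$, $M=\vol(\Omega)$ and
$|\xi|_K^2=K\xi\cdot\xi/\omega$. For $E\subset\Omega$ we set
\[
\Per(E)=\int_{\partial^*E}\sqrt{\omega\,K\mathbf n\cdot\mathbf n}\;d\mathcal H^{n-1},
\qquad I(m)=\inf\{\Per(E):\vol(E)=m\}.
\]
The reduced boundary $\partial^*E$ is taken in $\mathbb R^n$, so $I(M)=P$. We
denote by $u^*:[0,M]\to[0,1]$ the nonincreasing rearrangement of $u$ with respect
to $\vol$.

\begin{lemma}[\cite{AL,Ca}]\label{lem:chain}
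Let $0\le u\le1$, $\partial_tu\in L^2(0,T;H^{-1})$ and $u(0)=u_0$. Let $h$ be
continuous and nondecreasing, with $h(0)=0$ and $h(u)\in L^2(0,T;H_0^1)$, and let
$\hat h'=h$. Then, for a.e.\ $t$,
\[
\int_0^t\langle\omega\,\partial_tu,h(u)\rangle
=\int_\Omega\omega\,\bigl(\hat h(u(t))-\hat h(u_0)\bigr)\,dx.
\]
\end{lemma}

The next lemma collects standard facts on perimeters and rearrangements.

\begin{lemma}[see \cite{AFP,Ta}]\label{lem:rearr}
The function $I$ is lower semicontinuous on $[0,M]$. If $\omega=1$ and
$K=\mathrm{Id}$, then $I\ge I_0$, where $I_0(m)$ is the perimeter of a ball of
volume $m$. If $0\le u\le1$ and $\varphi(u)\in H_0^1(\Omega)$, then $u^*$ is
continuous, $u^*(M)=0$, and for $\rho\in C_c^\infty(0,1)$
\[
\int_\Omega\rho(u)|\nabla u|_K\,\omega\,dx
=\int_0^1\rho(\kappa)\Per(\{u>\kappa\})\,d\kappa .
\]
\end{lemma}

We also use the classical solvability, regularity and comparison theory for
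uniformly parabolic scalar equations with smooth data \cite{LSU}.

\section{Optimality of the Central Well}\label{sec3}

Let $\Omega^\sharp$ be the ball centred at the origin with the same Lebesgue
measure as $\Omega$, and let $u_0^\sharp$ be the radially nonincreasing
rearrangement of $u_0$.

\begin{theorem}\label{thm:ball}
Assume (H1), with $\omega=1$ and $K=\mathrm{Id}$, and let $\eps>0$ and
$0<\alpha<M$. Let $q$ be a smooth radial probability density supported in the
central ball of volume $\alpha$. There is a radial admissible process in
$\Omega^\sharp$, with initial state $u_0^\sharp$ and wells $f^+=0$, $f^-=q$, whose
recovery $R^\sharp$ satisfies
\[
R(t)\le R^\sharp(t)+\alpha,\qquad 0\le t\le T,
\]
for every admissible process in $\Omega$ with initial state $u_0$.
\end{theorem}

The proof rests on two lemmas, which hold for general $\omega$ and $K$. Given an
admissible process, put
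\[
Y(t,\kappa)=R(t)+\int_\Omega(u-\kappa)^+\omega\,dx,\qquad
Z(t,m)=R(t)+\int_0^mu^*(t,m')\,dm'.
\]
These functions are conjugate:
\begin{equation}\label{conj}
Z(t,m)=\min_{0\le\kappa\le1}\bigl(Y(t,\kappa)+\kappa m\bigr),\qquad
Y(t,\kappa)=\max_{0\le m\le M}\bigl(Z(t,m)-\kappa m\bigr).
\end{equation}
The volume of $\{u(t)>\kappa\}$ is a maximizer in the second formula.

\begin{lemma}\label{lem:ent}
$Y$ and $Z$ have continuous representatives, with the initial values given by
$u_0$. For $0\le\rho\in C_c^\infty(0,1)$,
\begin{equation}\label{ent}
\frac{d}{dt}\int_0^1Y\rho\,d\kappa
+\eps\int_\Omega\rho(u)\varphi'(u)|\nabla u|_K^2\,\omega\,dx
\le\int_0^1\nu\rho\,d\kappa .
\end{equation}
In particular, for $0\le\kappa\le1$,
\begin{equation}\label{first}
t\mapsto Y(t,\kappa)-t\,\nu(\kappa)\quad\text{is nonincreasing.}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\int\rho=1$. Let $h(u)=\int_0^u\rho$ and $G(u)=\int_0^u\nu\rho$.
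Both are Lipschitz functions of $\varphi(u)$. Test the first equation of
\eqref{P} with $h(u)$ and the second with $G(u)$. Since
$g(u)\nabla h(u)=d(u)\nabla G(u)$, Lemma~\ref{lem:chain} shows that the left side
of \eqref{ent} equals
\[
\int_\Omega\bigl(\nu(u)(1-h(u))+G(u)\bigr)\,df^--\int_\Omega G(u)\,df^+ .
\]
As $\nu$ increases, the first integrand is at most $G(1)$. This gives
\eqref{ent}. Each function $t\mapsto\int Y\rho$ has a continuous representative
with the right initial value, and $Y$ is $M$-Lipschitz in $\kappa$. Hence $Y$ has
a continuous representative, and by \eqref{conj} so does $Z$. Letting $\rho$
concentrate gives \eqref{first}.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $0<\alpha<M$ and $0\le t_1<t_2\le T$. Suppose that
$\Psi\in C^2([t_1,t_2]\times[\alpha,M])$ satisfies $0<\Psi_m<1$, $\Psi_{mm}\le0$
and
\begin{equation}\label{super}
\Psi_t\ge\nu(\Psi_m)+\eps I(m)^2\varphi'(\Psi_m)\Psi_{mm},\qquad
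\Psi_t\ge\nu(\Psi_m)\ \text{ at }m=\alpha .
\end{equation}
Then $N(t)=\max_{\alpha\le m\le M}(Z-\Psi)(t,m)$ is nonincreasing.
\end{lemma}

\begin{proof}
By \eqref{first} and \eqref{conj}, $N(t)-Ct$ is nonincreasing for some $C$. It is
therefore enough to show that $N'(t_0)\le0$ for a.e.\ $t_0$. Take $t_0$ at which
$N$ is differentiable and Lemma~\ref{lem:rearr} applies to $u(t_0)$. Let $m_0$ be
a maximum point and $\kappa_0=u^*(t_0,m_0)=Z_m(t_0,m_0)$. Since
$Z_m(t_0,M)=0<\Psi_m$, we have $m_0<M$. Thus $\kappa_0\le\Psi_m(t_0,m_0)$, with
equality if $m_0>\alpha$.

For $t<t_0$ let $\kappa_t$ minimize $Y(t,\kappa)+\kappa m_0$. At time $t_0$ the
only minimizer is $\kappa_0$, so $\kappa_t\to\kappa_0$. By \eqref{first},
$Z(t_0,m_0)-Z(t,m_0)\le(t_0-t)\nu(\kappa_t)$. Hence
$N'(t_0)\le\nu(\kappa_0)-\Psi_t(t_0,m_0)$. This settles the cases $m_0=\alpha$
and $\Psi_{mm}(t_0,m_0)=0$.

In the remaining case $\kappa_0\in(0,1)$, and $m_0$ is the only maximizer of the
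concave function $Z(t_0,m)-\kappa_0m$. For $(t,\kappa)$ near $(t_0,\kappa_0)$, all
maximizers in \eqref{conj} are therefore close to $m_0$. Fix
$0<a<\varphi'(\kappa_0)$ and $0<i<I(m_0)$. In a neighbourhood of $(t_0,\kappa_0)$
we have $\varphi'\ge a$ and, by lower semicontinuity,
$\Per(\{u(t)>\kappa\})\ge i$. Insert
$|\nabla u|_K^2\ge2\theta|\nabla u|_K-\theta^2$ in \eqref{ent}, with a constant
$\theta>0$. The coarea formula and the identity
$\int\rho(u)\omega\,dx=\langle Y_{\kappa\kappa},\rho\rangle$ give
\begin{equation}\label{heat}
Y_t-\eps a\theta^2Y_{\kappa\kappa}\le\nu(\kappa)-2\eps a\theta i
\end{equation}
in the sense of distributions in that neighbourhood. By mollification,
\eqref{heat} also holds at the contact point for any function, $C^1$ in $t$ and
$C^2$ in $\kappa$, that touches $Y$ from above.

Let $\tilde N\ge N$ be a $C^1$ function touching $N$ at $t_0$, and let
$\Psi^*(t,\kappa)$ be the maximum of $\Psi(t,m)-\kappa m$ over $m$ near $m_0$.
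Then $\Psi^*+\tilde N$ touches $Y$ from above at $(t_0,\kappa_0)$, where
$\Psi^*_t=\Psi_t$ and $\Psi^*_{\kappa\kappa}=1/|\Psi_{mm}|$. The choice
$\theta=i|\Psi_{mm}(t_0,m_0)|$ yields
\[
N'(t_0)\le\nu(\Psi_m)+\eps ai^2\Psi_{mm}-\Psi_t .
\]
Let $a\uparrow\varphi'(\kappa_0)$ and $i\uparrow I(m_0)$, and use \eqref{super}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $v$ be the smooth radial field with $\dv v=-q$. Choose smooth radially
nonincreasing functions $u_0^\delta\to u_0^\sharp$ in $L^1$, with values in
$[\delta,1-\delta]$ and equal to $\delta$ near $\partial\Omega^\sharp$. The problem
\[
\partial_tu^\delta+v\cdot\nabla\nu(u^\delta)=\eps\Delta\varphi(u^\delta),\qquad
u^\delta|_{\partial\Omega^\sharp}=\delta,\qquad u^\delta(0)=u_0^\delta,
\]
has a smooth radial solution with values in $[\delta,1-\delta]$. By the maximum
principle for its radial derivative, it is radially nonincreasing. Write
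$u^\delta=w(t,m)$, where $m$ is the volume of the ball of radius $|x|$. For
$m\ge\alpha$ the equation reads $w_t=(\eps I_0^2\varphi(w)_m+\nu(w))_m$. Put
\[
R^\delta(t)=\int_0^t\!\!\int\nu(u^\delta)q\,dx\,d\tau,\qquad
\Psi(t,m)=R^\delta(t)+\int_\alpha^mw(t,m')\,dm'.
\]
Since $w_m\le0$, we have $(R^\delta)'\ge\nu(w(t,\alpha))$, and so
\[
\Psi_t=(R^\delta)'+\bigl[\eps I_0^2\varphi(w)_m+\nu(w)\bigr]_\alpha^m
\ge\nu(w)+\eps I^2\varphi(w)_m .
\]
Thus \eqref{super} holds. Lemma~\ref{lem:comp} gives
\[
R(t)\le Z(t,\alpha)\le R^\delta(t)+\alpha+\|u_0^\delta-u_0^\sharp\|_{L^1}.
\]
Testing with $\varphi(u^\delta)-\varphi(\delta)$ bounds this function in
$L^2(0,T;H_0^1)$, and then $\partial_tu^\delta$ is bounded in $L^2(0,T;H^{-1})$.
By the compactness argument of \cite{AL}, a subsequence converges a.e.\ to a weak
solution $u^\sharp$. Let $p^\sharp$ be the radial function with
$\nabla p^\sharp=-v/d(u^\sharp)$ that vanishes on the boundary. Then
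$(u^\sharp,p^\sharp,0,q)$ is admissible and $R^\delta\to R^\sharp$.
\end{proof}

\section{Asymptotics of the Maximal Recovery}\label{sec4}

\begin{theorem}\label{thm:asy}
Assume (H1) and (H2), and let $J_0$ be given by \eqref{Welge}. Then
\begin{equation}\label{upper}
\liminf_{\eps\to0}\frac{J_0-J_\eps}{\eps\log(1/\eps)}
\ge\frac{\varphi'(k)}{\nu''(k)}\,P^2 .
\end{equation}
If $\bar\Omega$ is diffeomorphic to a closed ball, then the limit exists and
equals the right side, that is, \eqref{main} holds.
\end{theorem}

\begin{proof}[Proof of \eqref{upper}]
Fix $\Lambda>\nu''(k)$ and $0<B<\varphi'(k)P^2/\Lambda$, and write
$\zeta_0=\nu'(k)$. Choose $\theta>0$ and $0<h<\min(k,1-k)$ such that
\[
\nu(u)\le\nu(k)+\zeta_0(u-k)+(\Lambda/2-\theta)(u-k)^2\qquad\text{for }|u-k|\le h .
\]
Define a convex function $G$ by
\[
G(\zeta_0)=k\zeta_0-\nu(k),\qquad
G'(\zeta)=k+h\tanh\frac{\zeta-\zeta_0}{\Lambda h}.
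\]
Since $0<G''\le1/\Lambda$, its Legendre transform has second derivative at least
$\Lambda$. Consequently
\begin{equation}\label{slack}
\zeta G'-G\ge\nu(G')+\theta(G'-k)^2 .
\end{equation}
On $[t_1,t_2]\times[M/2,M]$ consider
\[
\Psi=M-tG(\zeta)-B\eps\log(t/t_1),\qquad \zeta=(M-m)/t .
\]
Then $\Psi_m=G'$, $\Psi_{mm}=-G''/t$ and $\Psi_t=\zeta G'-G-B\eps/t$.

We have $G''(\zeta_0)=1/\Lambda$ and $\liminf_{m\to M}I(m)\ge P$. So there are
$\varrho>0$ and $t_2\in(0,T)$, independent of $\eps$, such that
\[
I(m)^2\varphi'(G')G''\ge B\quad\text{and}\quad m>M/2
\qquad\text{if }|\zeta-\zeta_0|\le\varrho,\ t\le t_2 .
\]
We also take $t_2<(1-k)M/4$. Where $|\zeta-\zeta_0|\le\varrho$, \eqref{super}
follows from this and \eqref{slack}. Where $|\zeta-\zeta_0|>\varrho$, the last
term in \eqref{slack} exceeds a constant $\theta_1>0$. With $t_1=B\eps/\theta_1$
we get $\Psi_t\ge\nu(\Psi_m)$ there, in particular at $m=M/2$. Thus
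Lemma~\ref{lem:comp} applies.

At $t=t_1$ we have $Z\le m+t_1$, and $\Psi\ge m-t_1G(0)$ because $G'<1$. Hence
$Z\le\Psi+C\eps$, for every admissible process. Using $G(\zeta)\ge k\zeta-\nu(k)$
we obtain, for $m\ge M/2$,
\[
Z(t_2,m)-km\le(1-k)M+\nu(k)t_2-B\eps\log(1/\eps)+C\eps .
\]
For $m\le M/2$ the left side is at most $t_2+(1-k)M/2$, so the same bound holds
for small $\eps$. By \eqref{conj} it is a bound for $Y(t_2,k)$. Now \eqref{first}
gives
\[
R(T)\le Y(T,k)\le J_0-B\eps\log(1/\eps)+C\eps .
\]
Since $B$ can be taken arbitrarily close to $\varphi'(k)P^2/\nu''(k)$, this proves
\eqref{upper}.
\end{proof}

\section{Construction of Nearly Optimal Wells}\label{sec5}

We now prove the second assertion of Theorem~\ref{thm:asy}. The proof of
Lemma~\ref{lem:ent} shows that at full rate oil is lost in three ways: by
injection where $u>k$, by production where $u<k$, and by capillary flux across
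$\{u=k\}$. We build a thin moving layer in which the first two losses are
negligible and the slope at the level $k$ is almost as small as in a rarefaction
wave.

Fix $0<\beta<\nu''(k)/\nu'(k)$. We shall choose in turn a small $\delta$, large
$N$ and $N'$, and a small $b_0$, and then let $\eps\to0$. The symbols $O$ and $o$
refer to this limit and are uniform in all the variables. Constants written $C_*$
do not depend on $b_0$.

\subsection*{Step 1. Coordinates}

Equip $\bar\Omega$ with the metric $\omega K^{-1}$ and fix $x_0\in\Omega$. The
complement of a small geodesic ball about $x_0$ is diffeomorphic to
$\partial\Omega\times[0,1]$, and collars are unique up to isotopy
\cite[Ch.~8]{Hi}. So there is a smooth function
$y:\bar\Omega\setminus\{x_0\}\to[0,\infty)$ without critical points, equal to
$\mathrm{dist}(x,\partial\Omega)$ near $\partial\Omega$ and to
$\mathrm{const}-\log\mathrm{dist}(x,x_0)$ near $x_0$. Label its gradient lines by
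their endpoints $s\in\partial\Omega$, and let
$ds=\sqrt{\omega K\mathbf n\cdot\mathbf n}\,d\mathcal H^{n-1}$. A subscript $s$
denotes the gradient on $\partial\Omega$, or the divergence with respect to $ds$.
In these orthogonal coordinates
\[
\omega\,dx=\Phi\,dy\,ds,\qquad
K\nabla w\cdot\nabla w\,dx=A\,(w_y^2+Hw_s\cdot w_s)\,dy\,ds,
\]
where $H$ is positive definite and $A=\Phi=1$ at $y=0$. For large $y$ these are
geodesic polar coordinates, so $\Phi\exp(ny)$, $A\exp((n-2)y)$ and $H$ are smooth
and positive as functions of $(\exp(-y),s)$, up to $\exp(-y)=0$. Hence $A$, $H$ and
$H^{-1}$ are bounded, and so are all derivatives of positive order of $\log A$,
$\log\Phi$ and $H$. We write $\mathcal Aw=(Aw_y)_y+(AHw_s)_s$.

\subsection*{Step 2. A one-dimensional profile}

Put $\bar u=k-\nu(k)/\nu'(k)$. By (H2), $0<\bar u<k$.

\begin{lemma}\label{lem:prof}
For small $\delta>0$ there are $u_-\in(0,\bar u)$ and
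$z\in C^1([0,1])\cap C^\infty([0,1))$ with the following properties. On $[0,k]$ and
near $k$, $z=\delta(u-k)^2$. Further, $z>0$ on $(k,1)$ and $z(1)=0>z'(1)$. The
function
\[
V_0=\frac{u-\bar u+z}{\nu}\ \text{ on }[u_-,k],\qquad
V_0=\frac{1+z'}{\nu'}\ \text{ on }[k,1)
\]
is positive and has $V_0'>0$ on $[u_-,k)$. Its second branch extends smoothly to
$[k,1]$, with $V_0>0$ and $V_0'<0$ there.
\end{lemma}

\begin{proof}
On $[\bar u,k]$ we have $\nu^2V_0'=\nu-(u-\bar u)\nu'+O(\delta(k-u))$. The function
$\nu-(u-\bar u)\nu'$ vanishes at $k$ and has derivative $-(u-\bar u)\nu''$, so it
exceeds a positive multiple of $k-u$. Thus $V_0'>0$ on $[\bar u,k)$ for small
$\delta$. Since $V_0(\bar u)>0$, any $u_-$ slightly below $\bar u$ will do.

To the right of $k$ we choose $V_0$ and set $z=\int_k^u(\nu'V_0-1)$. Begin with
$V_0=(1+2\delta(u-k))/\nu'$ on $[k,k']$, where $k'$ is so close to $k$ that
$V_0'<0$ there and $\nu$ lies above its tangent at $k'$ on $[k',1]$. If $V_0$ is
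continued by the constant $V_0(k')>1/\nu'(k')$, then $z\ge z(k')>0$ on $[k',1]$.
Let $v_0=1/(2\max\nu')$. For $k'$ close to $k$, this $z$ crosses the function
$1-u-v_0(1-\nu(u))$ exactly once in $(k',1)$. Let $V_0$ jump down to $v_0$ at the
crossing point. Then $z>0$ on $(k,1)$, $z(1)=0$, and $z'\le-1/2$ after the jump.

Finally, keep $V_0$ unchanged near $k$ and approximate it elsewhere, in $L^1$ and
uniformly away from the jump, by a smooth function with negative derivative. The
value $z(1)$ is strictly monotone in the position of the jump, so a small shift of
that position restores $z(1)=0$. The other properties persist.
\end{proof}

We fix $\delta<1/2$ so small that also
$\theta:=\nu''(k)/\nu'(k)-2\delta-\beta>0$. Direct differentiation gives
\begin{equation}\label{V0}
V_0(k)=\frac1{\nu'(k)},\quad V_0'(k-)=0,\quad
(\nu V_0')'(k-)=(\nu'V_0')(k+)=-\beta-\theta .
\end{equation}
Fix $k<u_1<u_2<1$ and smooth cutoffs $\chi,\tilde\chi$ with values in $[0,1]$. We
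take $\chi=1$ on $[0,u_1]$ and $\chi=0$ on $[u_2,1]$, while $\tilde\chi=1$ on
$[0,u_2]$ and $\tilde\chi=0$ near $1$.

\subsection*{Step 3. The layer}

The level $k$ of the layer will be the surface $y=\sigma$, and we use $\sigma$ as
time. Let $L=(\log(1/\eps))^{1/3}$ and $\sigma_0=L^2\eps$. For
$\sigma\ge\sigma_0$ set
\[
\ell=\frac{\sigma}{1+\sigma},\qquad \mu=\frac\eps\ell,\qquad
e=L\eps+\frac1L\Bigl(\frac{\sigma_0}\sigma\Bigr)^{3/2},\qquad E=N'Le .
\]
The small function $e$ is a margin that will absorb all errors. We have
\begin{equation}\label{small}
\mu+e=o(1),\qquad \eps+\eps|E'|+\mu(\sqrt\mu+e)=o(e),\qquad E\le2N' .
\end{equation}
Physical time is defined by
\[
t=\int_{\sigma_0}^\sigma\Pi,\qquad
\Pi(\sigma)=\frac{1+E(\sigma)}{\nu'(k)}\int\Phi(\sigma,s)\,ds .
\]
For $N'\ge1$ we have
$\nu'(k)\int_{\sigma_0}^\infty\Pi\ge M+(2N'-1+o(1))P\sigma_0>M$. So $t=T$
corresponds to a finite $\sigma_1$. Since $\nu'(k)T=M$,
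\begin{equation}\label{end}
\int_0^TE\,dt=O(L^2\eps),\qquad \vol\{y>\sigma_1\}=O(L^2\eps).
\end{equation}
Put $c=\Phi/\Pi$ and $c_0=c|_{y=\sigma}$. For $|y-\sigma|\le1$, $c$ lies between
two positive constants, and
\begin{equation}\label{c0}
\int c_0\,ds=\frac{\nu'(k)}{1+E}.
\end{equation}
With $f^\pm=q^\pm dy\,ds$, system \eqref{P} becomes
\begin{equation}\label{sys}
\begin{gathered}
c\,u_\sigma+\dv(\nu(u)v)-\eps\mathcal A\varphi(u)=-\nu(u)q^-,\qquad
\dv v=q^+-q^-,\\
v=(V,W)=-d(u)A\,(p_y,Hp_s),\qquad \dv v=V_y+W_s .
\end{gathered}
\end{equation}

Let $b(\sigma)$ be smooth, with $0\le b'\le\beta$, $b=\beta\sigma$ for small
$\sigma$, and $b=b_0$ for $\sigma\ge1$. We define a function $U(y,s,\sigma)$ by
placing its level $u\in[0,1]$ at $y=\sigma+X(u,s,\sigma)$, where
\begin{equation}\label{X}
\begin{gathered}
X|_{u=k}=0,\qquad X_u=\frac{\eps\,\varphi'(u)\,a}{z(u)+\eta\chi(u)},\qquad
a=\chi a_0+(1-\chi)a_1,\\
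a_0=\frac Ac\Big|_{y=\sigma},\qquad \eta=\frac{\eps\varphi'(k)a_0}{b},\qquad
a_1=\frac{A}{c(1+X_\sigma)-e}\Big|_{u=u_1}.
\end{gathered}
\end{equation}
Here and below, $A$, $H$ and $c$ are evaluated at $y=\sigma+X$. The definition is
not circular, since $a=a_0$ on $[0,u_1]$. By (H2), $X$ is finite at $u=1$. We set
$U=0$ behind the layer and $U=1$ ahead of it. The capillary flux in the direction
$y$ is
\[
F=\eps A\,\varphi(U)_y=\gamma\,(z+\eta\chi),\qquad\text{where }\gamma=A/a .
\]
It vanishes at $u=1$.

Let $D$ stand for any product, possibly empty, of the operators $\partial_s$ and
$\ell\partial_\sigma$, taken at fixed $u$. We have $Da_0=O(a_0)$, $D\eta=O(\eta)$,
$\eta=O(\mu)$ and $\int_0^{u_1}(z+\eta)^{-1}du=O(\eta^{-1/2})$. It follows that
\begin{equation}\label{Xest}
DX_u=O(X_u),\qquad DX=O(\sqrt{\eps\ell}),\qquad DX_\sigma=O(\sqrt\mu)
\end{equation}
on $[0,u_1]$. Then $D(a_1/a_0-1)=O(\sqrt\mu+e)$, and \eqref{Xest} extends to
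$[0,1]$. In particular $X=o(\ell)$, so the layer lies inside $\Omega$, and
$\gamma=c_0+o(1)$. Outside any fixed neighbourhood of $k$ we have $X_u=O(\eps)$. On
$[0,u_1]$,
\begin{equation}\label{window}
\begin{gathered}
X_u=\frac{\varphi'(u)}{\varphi'(k)}\,\frac{b\,\eta}{z+\eta}\le C_*b,\\
X_{u\sigma}=X_u\Bigl(\frac{\partial_\sigma a_0}{a_0}\,\frac z{z+\eta}
+\frac{b'}b\,\frac\eta{z+\eta}\Bigr)
\le C_*b_0+\beta\,\frac{\varphi'(u)}{\varphi'(k)} .
\end{gathered}
\end{equation}
We used that $\partial_\sigma a_0\le C_*a_0$, because $E'\le0$.

The deviation of the layer from a travelling wave is measured by
\[
r=c(1+X_\sigma)+F_u-\gamma(1+z')-e .
\]

\begin{lemma}\label{lem:r}
(a) $Dr=O(\sqrt\mu+e)$ on $[0,1]$, $r=O(e)$ at $u=k$, and $r=o(e)$ on $[u_2,1]$.

(b) Away from $k$ we have $\gamma_u=o(1)$, and $r_u=o(1)$ on compact subsets of
$(0,1)\setminus\{k\}$. Near $k$,
\[
|\gamma_u|\le C_*b_0,\qquad r_u=O(1),\qquad
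r_u\le c_0\beta\,\frac{\varphi'(u)}{\varphi'(k)}+C_*b_0+o(1).
\]
\end{lemma}

\begin{proof}
We have
\[
r=c(1+X_\sigma)-\gamma-e+\gamma_u(z+\eta\chi)+\gamma\eta\chi',\qquad
\gamma_u=\frac{A_yX_u}a-\gamma\chi'\,\frac{a_0-a_1}a .
\]
With \eqref{Xest} this gives the bound on $Dr$ and the assertions away from $k$.
On $[0,u_1]$ and on $[u_2,1]$ the formula reduces to
\begin{equation}\label{rsimple}
r=c(1+X_\sigma)-\gamma-e+\eps\varphi'A_y .
\end{equation}
At $u=k$ we have $X_\sigma=0$ and $\gamma=c$, so $r=-e+O(\eps)$. Differentiating
\eqref{rsimple} and using \eqref{window} gives the assertions near $k$. For
$u\ge u_2$ we have $X-X|_{u_1}=O(\eps)$, so the definition of $a_1$ gives
$r=O(\eps+|X_\sigma-X_\sigma|_{u_1}|)$. By \eqref{X},
\[
|X_\sigma-X_\sigma|_{u_1}|
\le C\eps\bigl(|\partial_\sigma a_0|+|\partial_\sigma a_1|+|\eta_\sigma|\bigr)
\le C\bigl(\eps+\eps|E'|+\mu(\sqrt\mu+e)\bigr).
\]
This is $o(e)$ by \eqref{small}.
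\end{proof}

If a vector field $(B^1,B^2)$ in the layer is written as a function of $(u,s)$,
then
\begin{equation}\label{div}
X_u\dv(B^1,B^2)=B^1_u+X_uB^2_s-X_s\cdot B^2_u
=(B^1-X_s\cdot B^2)_u+(X_uB^2)_s .
\end{equation}
The capillary flux is $(F,-FHX_s)$, and $FX_u=\eps A\varphi'$. So \eqref{Xest} gives
$X_u\,\eps\mathcal A\varphi(U)=F_u+O(\eps)$. Since $X_uU_\sigma=-(1+X_\sigma)$, we
obtain
\begin{equation}\label{res}
X_u\bigl(\eps\mathcal A\varphi(U)-cU_\sigma\bigr)=\gamma(1+z')+r+e+O(\eps)>0 .
\end{equation}
Indeed, on $[0,u_2]$ the function $1+z'$ has a positive lower bound and $r=o(1)$.
On $[u_2,1]$ we have $1+z'\ge0$ and $r=o(e)$.

\subsection*{Step 4. The flow in the layer and ahead of it}

Define the normal velocity by
\[
V=\gamma V_0+\tilde\chi\,r/\nu'\ \text{ on }[k,1],\qquad
V=\gamma V_0+V_1\ \text{ on }[u_-,k],
\]
where
\begin{equation}\label{V1}
V_1|_{u=k}=\frac r{\nu'}\Big|_{u=k},\qquad
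(\nu V_1)_u=r-\nu V_0\gamma_u-L\sqrt\eps\,X_u .
\end{equation}
Then $V$ is continuous and $DV_1=O(\sqrt\mu+e)$. Hence $V$ has a positive lower
bound, and $DV$ and $V_u$ are bounded. For $u\le k$,
\[
(\nu V-F+e)/\gamma=u-\bar u+(\nu V_1+e)/\gamma-\eta .
\]
Near $\bar u$, the last two terms are $O(\sqrt\mu+e)$, together with their
derivatives under $D$ and $\partial_u$. The implicit function theorem gives a
smooth level $\lambda(s,\sigma)$ with
\begin{equation}\label{lambda}
\nu V-F=-e\ \text{ at }u=\lambda,\qquad D(\lambda-\bar u)=O(\sqrt\mu+e).
\end{equation}
Let $\Gamma(s,\sigma)=\sigma+X(\lambda,s,\sigma)$ and
$\Gamma^+(s,\sigma)=\sigma+X(1,s,\sigma)$.

The flow is switched on at $\sigma=4N\sigma_0$. From then on we take $u=U$ for
$y\ge\Gamma$, $p=0$ for $y\le\Gamma$, and
\[
p=-\int_\lambda^u\frac{VX_u}{A\,d}\,du\qquad\text{for }\Gamma\le y\le\Gamma^+ .
\]
The first component of $v$ is then $V$. The second is $W=-dAHp_s-VHX_s$, where
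$p_s$ is now taken at fixed $u$. By \eqref{Xest}, $W$ and $W_s$ are
$O(\sqrt\eps)$, and $W_u=O(\sqrt\eps+X_u)$. We define $q^\pm$ by \eqref{sys}. From
\eqref{div} and \eqref{res},
\begin{equation}\label{q}
\begin{aligned}
\nu X_uq^+&=e+r+\gamma(1+z')-\nu'V+O(\eps),\\
X_u(q^+-q^-)&=V_u+O(\eps+\sqrt\eps\,X_u).
\end{aligned}
\end{equation}
We check that $q^\pm\ge0$.

\emph{Levels $k<u<1$.} Here $1+z'=\nu'V_0$, so
\begin{equation}\label{qplus}
\nu X_uq^+=e+(1-\tilde\chi)r+O(\eps)=(1+o(1))\,e .
\end{equation}
By \eqref{V0} and Lemma~\ref{lem:r}, if $b_0$ is small then
\[
\nu'V_u=\gamma\nu'V_0'+r_u+\nu'V_0\gamma_u+o(1)\le-c_0\theta/2
\]
in a fixed right neighbourhood of $k$. Elsewhere $V_u=\gamma V_0'+o(1)$. So $V_u$
is below a negative constant, and $q^->q^+>0$.

\emph{Levels $\lambda<u<k$.} Here $1+z'=(\nu V_0)'$, and \eqref{q} and \eqref{V1}
give
\begin{equation}\label{qminus}
\nu X_uq^-=(1+o(1))\,(e+L\sqrt\eps\,X_u)>0 .
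\end{equation}
Moreover $\nu X_uq^+=e+S+O(\eps)$, where $S=\gamma\nu V_0'+r-\nu'V_1$ vanishes at
$k$. By \eqref{V1}, $|(\nu'V_1)_u|\le C_*b_0+o(1)$. So \eqref{V0} and
Lemma~\ref{lem:r} give $S_u\le-c_0\theta/2$ in a fixed left neighbourhood of $k$,
if $b_0$ is small. This fixes $b_0$. Elsewhere $S=\gamma\nu V_0'+o(1)>0$. Thus
$S\ge0$ and $q^+>0$.

\emph{The region $y>\Gamma^+$.} Here $u=1$, so \eqref{sys} holds with $q^+=0$ and
$q^-=d(1)\mathcal Ap$. Let $\bar A=\max_sA(\sigma,s)$, and extend $p$ from the
layer by
\[
\tilde p=p|_{u=1}-\frac{V}{Ad}\Big|_{u=1}(y-\Gamma^+)
+\frac\Lambda{\bar A}\,(y-\Gamma^+)^2 .
\]
The extension is $C^1$ across $y=\Gamma^+$. For a large constant $\Lambda$ we have
$\mathcal A\tilde p>0$ in any strip $0<y-\Gamma^+<C\sqrt\eps$, once $\eps$ is small.
Choose $p_\infty=-C_1\sqrt\eps/\bar A$ below $\min_sp|_{u=1}$. Since $V$ has a
positive lower bound, $\tilde p<p_\infty$ at the far edge of the strip if $C$ is
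large. Put $p=\max(\tilde p,p_\infty)$ in the strip and $p=p_\infty$ beyond it.
Then $q^-\ge0$, and $v=0$ near $x_0$.

All fluxes are continuous across $y=\sigma$ and $y=\Gamma^+$, so these two surfaces
carry no wells.

\subsection*{Step 5. The start and the swept region}

For $\sigma_0\le\sigma<4N\sigma_0$ we take $p\equiv0$. We also redefine $\lambda$ on
$[\sigma_0,N\sigma_0]$, so that it starts from $1$ at $\sigma_0$, then takes values
in $(u_-,1)$, and joins the function \eqref{lambda} smoothly. We keep its
$s$-derivatives bounded and make it independent of $s$ while it exceeds
$(\bar u+k)/2$. For large $N$ we can make $|\sigma\lambda_\sigma|$ as small as we
please. By \eqref{window},
$X_u\le(\beta\max\varphi'/\varphi'(k)+o(1))\sigma$. We may therefore fix $N$ so that
$\Gamma=\sigma+X(\lambda,s,\sigma)$ satisfies
\[
\Gamma_\sigma\ge\tfrac12,\qquad \Gamma_s,\ \Gamma_{ss}=O(\sqrt\eps)
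\qquad\text{for all }\sigma>\sigma_0 .
\]
During this start we again take $u=U$ for $y\ge\Gamma$. There $q^+=q^-\ge0$, by
\eqref{res}.

In the swept region $0<y<\Gamma$, $\sigma_0<\sigma<\sigma_1$, we place no wells and
solve
\begin{equation}\label{back}
c\,u_\sigma=\eps\mathcal A\varphi(u),\qquad u|_{y=0}=0,\quad
u|_{y=\Gamma}=\lambda,\quad u|_{\sigma=\sigma_0}=1 .
\end{equation}
To do so, start at $\sigma_0+1/j$ and prescribe $1/j$ on $y=0$. As initial datum
take $\lambda$, lowered to $1/j$ within the strip $y<1/j$. These problems are
uniformly parabolic and have classical solutions $u_j$. For large $j$, the
function $w=\varphi(u_j)$ satisfies the following three estimates. In the last two
we regard $w$ as a solution of the linear equation
$cw_\sigma=\eps\varphi'(u_j)\mathcal Aw$.

(i) By \eqref{res} and the comparison principle, $w\ge\varphi(U)$.

(ii) For $\sigma\le4N\sigma_0$ we have
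$w\le\varphi(\lambda)+\Lambda(\Gamma-y)/\sigma_0$, with a large constant $\Lambda$.
Indeed, the $\sigma$-derivative of the right side is at least
$(\Lambda/2-C)/\sigma_0$, while $\eps\mathcal A$ applied to it is
$O(\eps\Lambda/\sigma_0)$.

(iii) For $\sigma\ge4N\sigma_0$ we have $\eps|\nabla w|=o(e)$ on $y=\Gamma$, where
$\nabla=(\partial_y,\partial_s)$. To see this, fix a point $(y_*,s_*,\sigma_*)$ of
that surface, and evaluate $\ell$, $\mu$, $e$ at $\sigma_*$. Consider the region
\[
y_*-\ell/4<y<\Gamma(s,\sigma),\qquad \sigma\le\sigma_* .
\]
In it $\sigma\ge\sigma_*-\ell/2\ge2N\sigma_0$, so \eqref{lambda} applies. Since
$\Gamma$ increases with $\sigma$, the boundary value $\varphi(\lambda)$ is a
function $\psi(y,s)$ of the point on the moving surface. By \eqref{lambda},
$|\nabla\psi|\le C(\sqrt\mu+e)/\ell$ and $|\nabla^2\psi|\le C/\ell^2$. For a large
constant $\Lambda$, the functions
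\[
\psi\pm\Bigl(16\,\varphi(1)\frac{(y-y_*)^2}{\ell^2}
+\frac{\Lambda\eps}{\ell^2}(\Gamma-y)\Bigr)
\]
are a supersolution and a subsolution. They enclose $w$ on the parabolic boundary,
which consists of $y=y_*-\ell/4$ and $y=\Gamma$, and they equal $w$ at the chosen
point. Hence $\eps|\nabla w|\le C\mu(\sqrt\mu+e)+C\mu^2=o(e)$ there.

These estimates bound the flux through $y=\Gamma$ uniformly in $j$. Testing with
$\varphi(u_j)-\varphi(1/j)$ then bounds $\varphi(u_j)$ in $L^2(H^1)$. As in
Section~\ref{sec3}, a subsequence converges a.e.\ to a weak solution $u$ of
\eqref{back}. Near any point of $y=\Gamma$ with $\sigma>\sigma_0$, the barriers keep
$u_j$ in a compact subset of $(0,1)$. So the convergence there holds in $C^1$ up to
the boundary, and (i)--(iii) pass to $w=\varphi(u)$.

The saturation is now defined in all of $Q_T$. It is continuous across $y=\Gamma$
and has initial value $1$. The jumps of the fluxes across $y=\Gamma$ define wells
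$q^\pm_\Gamma\,ds$ on that surface. During the start,
\[
\nu(\lambda)q_\Gamma^\pm=\eps A\,(1+H\Gamma_s\cdot\Gamma_s)\,
\bigl(\varphi(U)_y-w_y\bigr).
\]
By (i) this is nonnegative. By (ii) it is at most $F+o(1)$, since
$\eps/\sigma_0=L^{-2}$. After the start, \eqref{lambda} and (iii) give
\begin{equation}\label{qG}
\nu(\lambda)q_\Gamma^-=(1+o(1))\,e>0,\qquad
q_\Gamma^+-q_\Gamma^-=V+O(\eps)>0 .
\end{equation}

Thus $f^\pm\ge0$. For fixed $\eps$, these measures are superpositions of bounded
surface densities on uniformly Lipschitz graphs. By the trace theorem they belong
to $L^\infty(0,T;H^{-1})$. Also $\varphi(u),p\in L^2(0,T;H_0^1)$.

\subsection*{Step 6. The production rate}

During the start, \eqref{res}, the bound on $q_\Gamma^-$ and \eqref{c0} give
\[
f^-(\Omega)\le C_0\int c_0\,ds+o(1)=\frac{C_0\,\nu'(k)}{1+E}+o(1),
\]
where $C_0$ depends only on $\nu$, $z$ and $u_-$. Here $E\ge N'(4N)^{-3/2}$. We fix
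$N'$ so large that the first term on the right is at most $1/2$.

After the start, Lemma~\ref{lem:r}(a) and \eqref{c0} give
\begin{equation}\label{flux}
\int V|_{u=k}\,ds=\frac1{1+E}+O(e).
\end{equation}
The production in $\{y>\sigma\}$ equals this flux plus the injection in that set,
which is $O(e)$ by \eqref{qplus}. The production in $\{y\le\sigma\}$ is
$O(e+L\eps)=O(e)$, by \eqref{qminus}, \eqref{Xest} and \eqref{qG}. Since
$E/(1+E)\ge Le/3$,
\[
f^-(\Omega)=\frac1{1+E}+O(e)\le1-\frac{Le}3+O(e)\le1 .
\]
The process is therefore admissible for all small $\eps$.

\subsection*{Step 7. The recovery}

Let $t_1=O(L^2\eps)$ be the time at which $\sigma=4N\sigma_0$. For $t\ge t_1$ put
$\Theta(t)=\int_{\{y>\sigma\}}(u-k)\,\omega\,dx$. Then
$\Theta(t_1)=(1-k)M+O(L^2\eps)$, and $\Theta(T)=O(L^2\eps)$ by \eqref{end}. Since
$u=k$ on $y=\sigma$, the oil balance in $\{y>\sigma\}$ gives
\[
R'(t)\ge-\Theta'(t)+\int\bigl(\nu(k)V-F\bigr)\big|_{u=k}\,ds,\qquad
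F|_{u=k}=\frac{\eps\varphi'(k)A}b .
\]
By \eqref{flux} and \eqref{end},
\[
R(T)\ge J_0-O(L^2\eps)
-\eps\varphi'(k)\int_{\sigma_0}^\infty
\Bigl(\int A(\sigma,s)\,ds\Bigr)\frac{\Pi}{b}\,d\sigma .
\]
For small $\sigma$ the last integrand equals
$(P^2+O(\sigma))(1+E)/(\nu'(k)\beta\sigma)$, and for large $\sigma$ it decays
exponentially. The integral is thus at most
$P^2(\nu'(k)\beta)^{-1}\log(1/\eps)+O(1)$. As $L^2=o(\log(1/\eps))$, we conclude
that
\[
\limsup_{\eps\to0}\frac{J_0-J_\eps}{\eps\log(1/\eps)}
\le\frac{\varphi'(k)P^2}{\nu'(k)\,\beta}.
\]
Let $\beta\uparrow\nu''(k)/\nu'(k)$. Together with \eqref{upper}, this completes
the proof of Theorem~\ref{thm:asy}. \qed

\end{document}
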